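# Sharp small-residual conditions and exponentially many local minima in boundary control of the Burgers equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study box constrained boundary control of the viscous Burgers equation with bounded data and constant dissipative Robin coefficients. The cost tracks a target on the whole space-time cylinder, has no terminal term, and has control weight $\beta\le1$. Let $R$ be the $L^2$ tracking residual of a stationary control. If $R\le c\beta^{1/6}$, this control is the unique global minimizer and satisfies the second-order sufficient condition on the critical cone. In general its Morse index is at most $CR^2\beta^{-1/3}$. Examples with Neumann controls, zero data and $\beta$-dependent targets show that the threshold is sharp, and that the index bound is sharp for small $R$ above the threshold. In that range there can be $\exp(cR^2\beta^{-1/3})$ strict local minimizers. For minimizers at mutual distance at least $\beta^{1/3}$, this count is optimal up to a logarithmic factor in the exponent.

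**Keywords:** optimal control, Burgers' equation, second-order conditions, small residual, local minima, Morse index.

## 1. Introduction

Let $\Omega=(0,1)$ and $Q=(0,T)\times\Omega$. We are concerned with the problem

$$\min J(u)=\frac12\int_Q|y-z|^2\,dx\,dt+\frac\beta2\int_0^T(u_0^2+u_1^2)\,dt\tag{1.1a}$$

subject to

$$y_t-\nu y_{xx}+yy_x=f\ \text{ in }Q,\qquad y(0,\cdot)=y_0\ \text{ in }\Omega,\tag{1.1b}$$

$$\nu y_x(\cdot,i)+\sigma_iy(\cdot,i)=u_i\ \text{ in }(0,T),\quad i=0,1,\tag{1.1c}$$

and

$$u=(u_0,u_1)\in U_{\mathsf{ad}}=\{u\in U:u_a\le u\le u_b\text{ a.e.}\},\qquad U=L^2(0,T)^2.\tag{1.1d}$$

Here $\nu,T>0$, $0<\beta\le1$, $z\in L^2(Q)$, $f\in L^\infty(Q)$ and $y_0\in L^\infty(\Omega)$. The Robin coefficients are constants with $\sigma_0\le0\le\sigma_1$. The bounds $u_a\le u_b$ are measurable and take values in $[-m,m]^2$. The *residual* of a control $u$ with state $y$ is $r(u)=\|y-z\|_{L^2(Q)}$.

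Volkwein (2001) proved no-gap second-order conditions for a class of problems containing (1.1). His sufficient condition requires coercivity of the Hessian only on the critical cone. He remarks that several local minima are to be expected, and his Proposition 4.13 states that the sufficient condition holds when the residual is small enough. We determine how small it must be in terms of $\beta$, and what can happen when it is larger.

- If $r\le c\beta^{1/3}$, the Hessian is coercive on all of $U$. This is elementary, and the exponent is sharp (Proposition 4.1, Theorem 5.5c).
- For a stationary control, the weaker bound $r\le c\beta^{1/6}$ already gives coercivity on the critical cone, and even global optimality. This exponent is sharp as well (Theorems 4.3, 5.3 and 5.5b). Passing to the critical cone thus halves the exponent.
- At a stationary control with $r\le R$ the Morse index is at most $CR^2\beta^{-1/3}$. This order is attained for $C_*\beta^{1/6}\le R\le R_*$, where $C_*,R_*>0$ are constants (Theorems 4.3 and 5.5a).
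- In the same range, the largest possible number $\mathcal M$ of local minimizers with $r\le R$ and mutual distances at least $\beta^{1/3}$ satisfies (Corollary 5.4)

$$cR^2\beta^{-1/3}\le\log\mathcal M\le CR^2\beta^{-1/3}\log(2/\beta).\tag{1.2}$$

The upper bounds hold for all data as above. The lower bounds are proved for every $\nu$ and $T$, with $f=0$, $y_0=0$, $\sigma_0=\sigma_1=0$, suitable control bounds, and targets depending on $\beta$. In (1.2) the control bounds are $0$ and $1$. We do not treat terminal costs, and we do not know whether the logarithm in (1.2) is needed.

The closest earlier results are the following. Ahmad Ali et al. (2016) proved global optimality of stationary points of semilinear elliptic problems when the adjoint state is bounded by a multiple of a power of the control weight. We borrow their use of an exact expansion of the cost. Combined with global norm estimates, that approach leads here to the exponent $1/3$. For the Burgers equation with interior control, Trélat et al. (2026) proved uniqueness of the periodic minimizer for small targets. Pighin (2023) constructed targets with two global minimizers for semilinear elliptic equations. Christof and Hafemeyer (2022) obtained non-uniqueness for a general class of non-affine control-to-state maps. To our knowledge, neither a sharp residual threshold nor two-sided bounds for the index or the number of local minimizers were known for Burgers control problems.

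Several of our tools have classical models. The use of the first-order term on strongly active sets goes back at least to Casas et al. (1996). Counting modes by adaptive dyadic partitions is in the spirit of Birman and Solomyak (1967). Cell averages as determining functionals appear in Jones and Titi (1992). Producing many critical points from weakly interacting bumps is familiar from Hamiltonian systems, see Séré (1992).

Section 2 collects facts on the state equation, and Section 3 treats the adjoint state. The upper bounds are proved in Section 4 and the examples are constructed in Section 5. The main estimate of Section 4 is proved in the Appendix.

## 2. Preliminaries

We write $\|\cdot\|$ for the norms of $L^2(Q)$ and $U$, and $(\cdot,\cdot)$ for the inner product of $U$. The norms of $L^\infty(\Omega)$ and $L^q(0,T;L^\infty(\Omega))$ are $|\cdot|_\infty$ and $\|\cdot\|_{q,\infty}$. Pointwise bounds for pairs refer to the maximum norm of $\mathbb R^2$. We use the spaces

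$$W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)'),\qquad H^{2,1}(Q)=L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega)),$$

and the signed trace $\Gamma\varphi=(\varphi(\cdot,0),-\varphi(\cdot,1))$. Unless stated otherwise, positive constants $c,C$ depend only on $\nu,T,\sigma_0,\sigma_1,m$ and the sup norms of $f$ and $y_0$. In particular they are independent of $\beta$ and $z$.

We shall need two known inequalities.

*Parabolic embedding* (Ladyzhenskaya et al., 1968, Lemma II.3.3): On a fixed rectangle, every $\varphi\in H^{2,1}$ is continuous up to the boundary, and

$$\|\varphi\|_{L^\infty}+\|\varphi_x\|_{L^6}\le C\|\varphi\|_{H^{2,1}}.\tag{2.1}$$

*Singular Gronwall inequality* (Henry, 1981, Lemma 7.1.1): Put $(\mathcal I\varphi)(t)=\int_0^t(t-s)^{-1/2}\varphi(s)\,ds$. If $\varphi,a\in L^1(0,T)$ are non-negative and $\varphi\le a+C'\mathcal I\varphi$, then $\varphi\le a+C\,\mathcal Ia$ with $C=C(C',T)$.

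**LEMMA 2.1** *For $u\in U_{\mathsf{ad}}$, problem (1.1b)–(1.1c) has a unique weak solution $y\in W(0,T)$. There is a constant $M$ with $\|y\|_{L^\infty(Q)}+\|y\|_{W(0,T)}\le M$ for all such $u$. The functional $J$ is weakly sequentially lower semicontinuous on $U_{\mathsf{ad}}$.*

*Proof.* Let $Y=\zeta(t)+\frac m\nu(x-\frac12)^2$, where

$$\zeta'=\frac m\nu\Big(\zeta+\frac m{4\nu}\Big)+2m+\|f\|_{L^\infty(Q)},\qquad\zeta(0)=|y_0|_\infty.$$

For measurable $b$ with $|b|\le Y$, consider the linear problem in which $yy_x$ is replaced by $by_x$. Since $\sigma_0\le0\le\sigma_1$, the function $Y$ is a supersolution and $-Y$ is a subsolution. Hence $|y|\le Y$, and the energy estimate bounds $y$ in $W(0,T)$. Schauder's theorem, applied to $b\mapsto y$ in $L^2(Q)$, gives a solution with the stated bounds.

Uniqueness follows by the energy argument in Volkwein (2001), Appendix A.1. By these bounds and the compact embedding $W(0,T)\subset L^2(Q)$, weak convergence of admissible controls implies strong convergence of their states in $L^2(Q)$. This gives the last claim. ■

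Let $\mathcal B=\{b\in L^2(0,T;H^1(\Omega)):|b|\le M\}$. For $b\in\mathcal B$ and $g\in U$ we denote by $w=S_bg$ the weak solution of

$$w_t-\nu w_{xx}+(bw)_x=0,\qquad\nu w_x(\cdot,i)+\sigma_iw(\cdot,i)=g_i,\qquad w(0)=0.\tag{2.2}$$

After the drift term is integrated by parts, all coefficients are bounded. Therefore $\|S_bg\|_{W(0,T)}\le C\|g\|$. If $y,\bar y$ are the states of $u,\bar u\in U_{\mathsf{ad}}$, then

$$y-\bar y=S_b(u-\bar u)\quad\text{with }b=(y+\bar y)/2.\tag{2.3}$$

## 3. First-order optimality conditions

The adjoint state of $\bar u\in U_{\mathsf{ad}}$, with state $\bar y$, is the solution of

$$-\lambda_t-\nu\lambda_{xx}-\bar y\lambda_x=z-\bar y,\qquad\nu\lambda_x+(\bar y+\sigma_i)\lambda=0\ \text{ at }x=i,\qquad\lambda(T)=0.\tag{3.1}$$

A Hopf–Cole weight turns its boundary conditions into Neumann conditions.

**LEMMA 3.1** *We have $\lambda=e^{-\psi}\mu$, where $|\psi|+|\psi_x|\le C$, $\mu_x=0$ at $x=0,1$, and*

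$$\|\mu\|_{H^{2,1}(Q)}+\|\lambda\|_{H^{2,1}(Q)}+\|\lambda\|_{L^\infty(0,T;H^1(\Omega))}\le Cr(\bar u).$$

*Proof.* Define $\nu\psi=\int_0^x\bar y\,dx'+\sigma_0x+\frac12(\sigma_1-\sigma_0)x^2$. Then $\nu\psi_x=\bar y+\sigma_i$ at $x=i$. The state equation gives

$$\nu\psi_t=\nu\bar y_x-\tfrac12\bar y^2-\bar u_0+\sigma_0\bar y(\cdot,0)+\tfrac12\bar y(\cdot,0)^2+\int_0^xf\,dx'.$$

Thus $\psi$ and $\psi_x$ are bounded, and $\|\psi_t\|+\|\psi_{xx}\|\le C$. In terms of $\mu$, problem (3.1) reads

$$-\mu_t-\nu\mu_{xx}+a_1\mu_x+a_0\mu=e^\psi(z-\bar y),\qquad\mu_x=0\text{ at }x=0,1,\qquad\mu(T)=0.$$

Here $a_1=2\nu\psi_x-\bar y$ is bounded, and $a_0=\psi_t+\nu\psi_{xx}-\nu\psi_x^2+\bar y\psi_x$ satisfies $\|a_0\|\le C$. Testing the Galerkin approximations in the cosine basis with $\mu-\mu_{xx}$ yields

$$-\frac d{dt}\|\mu\|_{H^1(\Omega)}^2+\nu\|\mu_{xx}\|_{L^2(\Omega)}^2\le C\big(1+\|a_0\|_{L^2(\Omega)}^2\big)\|\mu\|_{H^1(\Omega)}^2+C\|z-\bar y\|_{L^2(\Omega)}^2.$$

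Gronwall's inequality and the equation bound $\mu$ by $Cr(\bar u)$ in $H^{2,1}(Q)\cap L^\infty(0,T;H^1(\Omega))$. Then $e^{-\psi}\mu$ obeys the same bounds, and it is the unique weak solution of (3.1). ■

We associate with $\bar u$ the gradient $p=\beta\bar u+\Gamma\lambda$ and the quadratic form

$$B(w)=2\int_Q\lambda ww_x\,dx\,dt=\int_0^T\big[\lambda w^2\big]_{x=0}^{x=1}dt-\int_Q\lambda_xw^2\,dx\,dt.\tag{3.2}$$

**LEMMA 3.2** *Let $u\in U_{\mathsf{ad}}$ have state $y$, and put $g=u-\bar u$, $w=y-\bar y$. Then*

$$2\big(J(u)-J(\bar u)\big)=2(p,g)+\|w\|^2+\beta\|g\|^2+B(w).\tag{3.3}$$

*Proof.* Test $w_t-\nu w_{xx}+(\bar yw)_x+ww_x=0$ with $\lambda$ and use (3.1). This gives $\int_Q(\bar y-z)w\,dx\,dt=(\Gamma\lambda,g)+\frac12B(w)$. Now expand the squares in $J$. ■

We call $\bar u$ *stationary* if $p_i(u_i-\bar u_i)\ge0$ a.e. for $i=0,1$ and all $u\in U_{\mathsf{ad}}$. The last three terms of (3.3) are $O(\|g\|^2)$, so every local minimizer is stationary. Local minimality always refers to the norm of $U$.

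## 4. Second-order optimality conditions

The Hessian at $\bar u$ is

$$\mathcal H(g)=\|h\|^2+\beta\|g\|^2+B(h),\qquad h=S_{\bar y}g.$$

For stationary $\bar u$ let $D(\bar u)=\{g\in U:p_ig_i=0\text{ a.e.},\ i=0,1\}$. The *critical cone* $C(\bar u)$ consists of those $g\in D(\bar u)$ whose components are non-negative where the lower bound is active and non-positive where the upper bound is active. Condition (4.11) of Volkwein (2001) is equivalent to

$$\text{there is }\kappa>0\text{ such that }\mathcal H(g)\ge\kappa\|g\|^2\text{ for all }g\in C(\bar u).\tag{SSC}$$

The *index* $\operatorname{ind}(\bar u)$ is the largest dimension of a subspace of $D(\bar u)$ on which $\mathcal H\le0$. It thus includes the nullity.

We first record what global norm estimates give.

**PROPOSITION 4.1** *There is $c>0$ such that $r(\bar u)\le c\beta^{1/3}$ implies $\mathcal H(g)\ge\frac\beta2\|g\|^2$ for all $g\in U$.*

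*Proof.* Testing (2.2) with $h$ gives

$$\nu\|h_x\|^2\le M\|h\|\|h_x\|+M\|\Gamma h\|^2+\|g\|\|\Gamma h\|.$$

For $0<s\le1$ we have $\|\Gamma h\|^2\le C(s^{-1}\|h\|^2+s\|h_x\|^2)$. Taking for $s$ a small multiple of $\beta^{1/3}$, we get $\|h_x\|^2\le C\beta^{-2/3}(\|h\|^2+\beta\|g\|^2)$. Hence

$$|B(h)|\le2\|\lambda\|_{L^\infty(Q)}\|h\|\|h_x\|\le Cr(\bar u)\beta^{-1/3}(\|h\|^2+\beta\|g\|^2).\qquad■$$

To go further we use that, at a stationary point, a change of the control is expensive wherever $|\Gamma\lambda|$ is large. Put

$$\rho_i=\beta+|\lambda(\cdot,i)|,\qquad E(w,g)=\|w\|^2+\sum_{i=0}^1\int_0^T\rho_ig_i^2\,dt.$$

For $k\ge0$, divide $Q$ into $8^k$ congruent rectangles of duration $T4^{-k}$ and width $2^{-k}$. We call these rectangles *cells*, and write $\langle w\rangle_P$ for the mean of $w$ over a cell $P$. The next estimate is proved in the Appendix.

**PROPOSITION 4.2** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $\bar u\in U_{\mathsf{ad}}$, $R>0$, $r(\bar u)\le R$ and $\mathcal N=R^2\beta^{-1/3}$. Then there is a family $\mathcal P$ of at most $C_\varepsilon\mathcal N$ cells, each of width at least $\beta^{1/2}/(C_\varepsilon R)$, such that*

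$$|B(w)|\le\varepsilon E(w,g)+C_\varepsilon\mathcal N\max_{P\in\mathcal P}\langle w\rangle_P^2$$

*for all $b\in\mathcal B$, $g\in U$ and $w=S_bg$. The maximum over the empty family is zero.*

**THEOREM 4.3** *There are constants $c_0,C>0$ such that the following holds for all $z\in L^2(Q)$, $\beta\in(0,1]$ and $R>0$, with $\mathcal N=R^2\beta^{-1/3}$.*

a) *If $\bar u$ is stationary and $r(\bar u)\le c_0\beta^{1/6}$, then (SSC) holds with $\kappa=\beta/2$, and*

$$J(u)\ge J(\bar u)+\tfrac14\|y-\bar y\|^2+\tfrac\beta4\|u-\bar u\|^2\quad\text{for all }u\in U_{\mathsf{ad}}.$$

b) *If $\bar u$ is stationary and $r(\bar u)\le R$, then $\operatorname{ind}(\bar u)\le C\mathcal N$.*

c) *Let $0<\delta\le1$. A set of stationary controls with residuals at most $R$ and mutual distances at least $\delta$ has at most $\big(2+R/(\beta\delta)\big)^{C\mathcal N}$ elements.*

*Proof.* Let $\bar u$ be stationary with $r(\bar u)\le R$, and let $g\in D(\bar u)$ or $g\in U_{\mathsf{ad}}-\bar u$. In both cases $p_ig_i\ge0$ and $|p_i|g_i^2\le2m\,p_ig_i$. Since $\rho_i\le(1+m)\beta+|p_i|$, we have

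$$E(w,g)\le(1+m)\big(\|w\|^2+\beta\|g\|^2+2(p,g)\big).$$

Proposition 4.2 with $\varepsilon=1/(2+2m)$ gives, for every $b\in\mathcal B$ and $w=S_bg$,

$$2(p,g)+\|w\|^2+\beta\|g\|^2+B(w)\ge\tfrac12\big(\|w\|^2+\beta\|g\|^2\big)-C_\varepsilon\mathcal N\max_{P\in\mathcal P}\langle w\rangle_P^2.\tag{4.1}$$

If $C_\varepsilon\mathcal N<1$, the family $\mathcal P$ is empty. Then a) follows from (4.1), (2.3) and (3.3).

In general, (4.1) shows that $\mathcal H$ is positive definite on the set of $g\in D(\bar u)$ with $\langle S_{\bar y}g\rangle_P=0$ for all $P\in\mathcal P$. This subspace has codimension at most $n=\lfloor C_\varepsilon\mathcal N\rfloor$ in $D(\bar u)$, which proves b).

For c), assign to each of the stationary controls its family $\mathcal P$. At most $C(R\beta^{-1/2})^3$ cells are wide enough to occur, so there are at most $(1+C(R/\beta)^3)^n$ families. Suppose that $u$ and $u'$, with states $y$ and $y'$, have the same family. Apply (3.3) and (4.1) at both points and add. The values of $J$ cancel, and since $(\mathcal N/\beta)^{1/2}\le R/\beta$ we obtain

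$$\|u-u'\|\le C\frac R\beta\max_{P\in\mathcal P}|\langle y\rangle_P-\langle y'\rangle_P|.$$

All the means lie in $[-M,M]$. Hence at most $(1+CR/(\beta\delta))^n$ of our controls share one family. Multiplying the two bounds proves c). ■

**REMARK 4.4** *Every admissible control has residual at most $M\sqrt T+\|z\|$. With this value of $R$, parts b) and c) cover all stationary controls.*

## 5. Examples

Throughout this section

$$f=0,\qquad y_0=0,\qquad\sigma_0=\sigma_1=0,\qquad m=1.\tag{5.1}$$

For an integer $N\ge1$ we put

$$\ell=\beta^{2/3},\qquad\theta=N\ell^{1/2}=N\beta^{1/3}.$$

We assume $\theta\le\theta_0$, where the constant $\theta_0=\theta_0(\nu,T)\le1$ will be decreased finitely many times. Note that $\ell^{1/2}\le\theta$ and $\ell^{3/2}=\beta$.

For a control of mean zero and duration $\ell$, the terms $\|h\|^2$ and $\beta\|g\|^2$ of the Hessian have the same order. We shall create two competing controls in each of $N$ time windows of this length. Each window adds $O(\beta^{1/3})$ to the squared residual.

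### 5.1. Heat kernel estimates

Let $\mathcal G(t,x,x')$ be the Neumann kernel of $\partial_t-\nu\partial_x^2$ on $\Omega$. Put $G(t,x)=\mathcal G(t,x,0)$ and $G_\infty(t,x)=(\pi\nu t)^{-1/2}e^{-x^2/(4\nu t)}$. All kernels are zero for $t\le0$. The method of images gives, for $0<t\le2T$,

$$0\le\mathcal G\le Ct^{-1/2},\qquad\int_\Omega\mathcal G\,dx'=1,\qquad\int_\Omega(|\mathcal G_x|+|\mathcal G_{x'}|)\,dx'\le Ct^{-1/2},$$

$$0\le G-G_\infty\le C,\qquad|G_t|\le Ct^{-3/2},\qquad\sup_{x\in\Omega}\int_0^T|G_x|\,dt\le C.$$

For $w=S_bg$, Duhamel's formula yields $|S_0g|_\infty\le C\,\mathcal I|g|$ and $|w-S_0g|_\infty\le C\|b\|_{L^\infty(Q)}\,\mathcal I|w|_\infty$. By the singular Gronwall inequality,

$$|S_bg|_\infty\le C\,\mathcal I|g|,\qquad\|S_bg-S_0g\|_{1,\infty}\le C\|b\|_{L^\infty(Q)}\|S_0g\|_{1,\infty}.\tag{5.2}$$

Since $t^{-1/2}\in L^{5/3}(0,T)$, Young's convolution inequality also gives

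$$\|S_bg\|_{2,\infty}\le C\|g\|_{L^{10/9}}.\tag{5.3}$$

Put $[\varphi]=\|\varphi\|_{L^\infty(Q)}+\|\varphi_x\|_{1,\infty}$, which is finite on $H^{2,1}(Q)$. If $-\varphi_t-\nu\varphi_{xx}=F$, $\nu\varphi_x(\cdot,i)=\phi_i$ and $\varphi(T)=0$, the same kernel bounds show that

$$[\varphi]\le C\big(\|F\|_{1,\infty}+\|\phi\|_{L^\infty}\big).\tag{5.4}$$

### 5.2. The building block

Let $A^+=[0,1]$, $A^-=[2,3]$, $\chi=\frac12(1_{A^+}-1_{A^-})$, and $\mathfrak h(t,x)=\int G_\infty(t-s,x)\chi(s)\,ds$.

**LEMMA 5.1** *There is $\Lambda\in C_c^\infty((0,5)\times(0,1))$ such that*

$$\Pi(s)=-\iint\Lambda_x(t,x)\,\mathfrak h(t,x)\,G_\infty(t-s,x)\,dx\,dt$$

*satisfies $\Pi\le-1$ on $A^+$ and $\Pi\ge1$ on $A^-$.*

*Proof.* Write $\Psi^s(t,x)=\mathfrak h(t,x)G_\infty(t-s,x)$. Then $\Pi(s)=\iint\Lambda\Psi^s_x$, and $\Pi$ is continuous.

Let $t\in[4,5]$ and $s\in A^-$. The function $G_\infty(\cdot,0)$ is strictly decreasing and strictly convex on $(0,\infty)$. Hence $\mathfrak h(t,0)<0$, $\nu\mathfrak h_{xx}(t,0)=\mathfrak h_t(t,0)>0$ and $\partial_x^2G_\infty(t-s,0)<0$. Both factors of $\Psi^s$ are even in $x$, so $\Psi^s_x(t,0)=0$ and $\Psi^s_{xx}(t,0)>0$. By compactness there is $x_0\in(0,1)$ with $\Psi_x^s>0$ on $[4,5]\times(0,x_0)$ for all $s\in A^-$. A suitable $\Lambda_2\ge0$ supported in $(4,5)\times(0,x_0)$ therefore gives $\Pi\ge1$ on $A^-$.

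Next let $\Lambda_1\ge0$ be non-zero and supported in $(1,2)\times(0,1)$. It contributes nothing for $s\in A^-$. For $s\in A^+$, both factors of $\Psi^s$ are positive and strictly decreasing in $x$ on its support, so its contribution is strictly negative. Take for $\Lambda$ the sum of $\Lambda_2$ and a large multiple of $\Lambda_1$. ■

For $k=1,\dots,N$ let $t_k=kT/(N+1)$ and $I_k=[t_k,t_k+5\ell]$. For small $\theta_0$ the spacing $T/(N+1)$ is at least $20\ell$. If $t_k$ is a node nearest to $t\in[0,T]$, then

$$\sum_{j\ne k}(\ell+|t-t_j|)^{-1/2}\le CN,\qquad\text{and hence}\qquad\sum_{j}(\ell+|t-t_j|)^{-1/2}\le C\ell^{-1/2}.\tag{5.5}$$

For $K\ge1$ and $\alpha\in[-1,1]^N$ define

$$\chi_k(t)=\chi\Big(\frac{t-t_k}\ell\Big),\qquad h_k=S_0(\chi_k,0),\qquad h^\alpha=\sum_k\alpha_kh_k,$$

$$\lambda^a(t,x)=K\ell^{1/2}\sum_k\Lambda\Big(\frac{t-t_k}\ell,\frac x{\ell^{1/2}}\Big).$$

By scaling,

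$$|\lambda^a_x|\le CK,\qquad\|\lambda^a_t\|+\|\lambda^a_{xx}\|\le CK\theta^{1/2}.\tag{5.6}$$

Let $q^\alpha$ solve $-q_t-\nu q_{xx}=(\lambda_x^a-1)h^\alpha$ with $q_x=0$ at $x=0,1$ and $q(T)=0$.

**LEMMA 5.2** *There is a constant $C_1$, independent of $K$, $N$ and $\alpha$, such that*

$$\|h^\alpha\|_{1,\infty}\le C_1\theta\ell,\qquad\|h_k\|^2\le C_1\beta\ell,\qquad|\Gamma q^\alpha|\le C_1K\beta,\tag{5.7}$$

$$\Big|q^\alpha(s,0)-\alpha_kK\beta\,\Pi\Big(\frac{s-t_k}\ell\Big)\Big|\le C_1(1+K\theta)\beta\quad\text{for }s\in I_k.\tag{5.8}$$

*Proof.* We have $h_k(t,x)=-\int G(t-s,x)\chi_k(s)\,ds$. As $\chi_k$ has mean zero, the bounds on $G$ and $G_t$ give

$$|h_k(t)|_\infty\le C\ell^2(\ell+|t-t_k|)^{-3/2}\le C\ell(\ell+|t-t_k|)^{-1/2}.$$

Integrating the first bound proves the first claim. The second bound, (5.5) and $|G-G_\infty|\le C$ give $|h^\alpha|\le C\ell^{1/2}$ and

$$\Big|h^\alpha(t,x)+\alpha_k\ell^{1/2}\mathfrak h\Big(\frac{t-t_k}\ell,\frac x{\ell^{1/2}}\Big)\Big|\le C\theta\ell^{1/2}\quad\text{for }t\in I_k.\tag{5.9}$$

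We now split the representation

$$q^\alpha(s,i)=\int_Q\mathcal G(t-s,x,i)(\lambda_x^a-1)h^\alpha\,dx\,dt$$

into two parts. By the semigroup property, the part without $\lambda^a_x$ equals $\sum_k\alpha_k\int\mathsf k_i(s,s')\chi_k(s')\,ds'$, where

$$\mathsf k_i(s,s')=\frac12\int_{|s-s'|}^{2T-s-s'}G(t,i)\,dt,\qquad|\partial_{s'}\mathsf k_i|\le C|s-s'|^{-1/2}.$$

The primitive of $\chi_k$ is supported in $I_k$ and bounded by $\ell$. Integration by parts bounds the $k$-th integral by $C\ell^2(\ell+|s-t_k|)^{-1/2}$. By (5.5), this part is at most $C\beta$ in modulus. The same bound gives $\|h_k\|^2=\iint\mathsf k_0(s,s')\chi_k(s)\chi_k(s')\,ds\,ds'\le C\beta\ell$.

In the part containing $\lambda_x^a$, the box $I_j\times(0,\ell^{1/2})$ contributes at most

$$CK\ell\int_{I_j}|t-s|^{-1/2}dt\le CK\ell^2(\ell+|s-t_j|)^{-1/2}.$$

The sum over $j$ is at most $CK\beta$, which completes (5.7). For $s\in I_k$, the sum over $j\ne k$ is at most $CK\ell^2N=CK\theta\beta$. In the remaining box, with $i=0$, insert (5.9) and replace $G$ by $G_\infty$. Both errors are at most $CK\theta\beta$. After rescaling, the main term is $\alpha_kK\beta\,\Pi((s-t_k)/\ell)$. ■

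From now on we fix

$$K=2C_1+3,\qquad L=C_1K+2,$$

and require $K\theta_0\le1$. The right-hand side of (5.8) is then at most $2C_1\beta$.

### 5.3. Exponentially many local minimizers

**THEOREM 5.3** *Assume (5.1), and let the constraints be $0\le u_0,u_1\le1$. There are $\theta_0,C_*>0$, depending only on $\nu$ and $T$, with the following property. If $N\ge1$ and $N\beta^{1/3}\le\theta_0$, there is $z\in L^\infty(Q)$ with $\|z\|\le C_*N^{1/2}\beta^{1/6}$ for which (1.1) has at least $2^N$ strict local minimizers. These minimizers satisfy (SSC) with $\kappa=\beta/2$, have residuals at most $C_*N^{1/2}\beta^{1/6}$, and have mutual distances at least $\beta^{1/3}$.*

*Proof. Step 1: the target.* Let $\Sigma=\bigcup_k\big(t_k+\ell(A^+\cup A^-)\big)$ and $\tau=\ell^{5/2}$. Define

$$\xi_0(t)=L\beta\min\Big\{1,\frac{\operatorname{dist}(t,\Sigma\cup\{T\})}\tau\Big\},\qquad\xi_1(t)=L\beta\min\Big\{1,\frac{T-t}\tau\Big\}.$$

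The transition sets $Z_i=\{0<\xi_i<L\beta\}$ satisfy $|Z_0|+|Z_1|\le6N\tau=6\theta\ell^2$. Put

$$\lambda^b=\xi_0(t)\cos^2(\pi x/2)-\xi_1(t)\sin^2(\pi x/2).$$

Then $\Gamma\lambda^b=\xi$, $\lambda^b(T)=0$, and $\lambda_x^b=0$ at $x=0,1$. Moreover,

$$|\lambda^b|+|\lambda_x^b|+|\lambda_{xx}^b|\le C\beta,\qquad\|\lambda_t^b\|^2\le CN\beta^2/\tau=C\theta.\tag{5.10}$$

Let $y^\circ$ be the state of $u^\circ=(\frac121_\Sigma,0)$, and let $\lambda^\circ=\lambda^a+\lambda^b$. We choose the bounded target

$$z=y^\circ-\lambda_t^\circ-\nu\lambda_{xx}^\circ-y^\circ\lambda_x^a.$$

For $\alpha\in\{-1,1\}^N$ let $U_\alpha$ be the set of $u\in U_{\mathsf{ad}}$ with

$$u_0=\tfrac121_\Sigma+\sum_k\alpha_k\chi_k\ \text{ outside }Z_0,\qquad u_1=0\ \text{ outside }Z_1.$$

Outside $Z_i$, the component $u_i$ takes only the values $0$ and $1$. Different sets $U_\alpha$ have distance at least $(2\ell)^{1/2}\ge\beta^{1/3}$.

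*Step 2: the states.* Let $u\in U_\alpha$ have state $y$. Then $y=S_{y/2}u$, and $u$ is supported in the intervals $[t_k-\ell,t_k+5\ell]$ and $[T-\tau,T]$. The same is true of $u^\circ$ and $y^\circ$. By (5.2) and (5.5),

$$|y|+|y^\circ|\le C\ell^{1/2}.\tag{5.11}$$

Together with (5.6) and (5.10), this gives $\|z\|+r(u)\le C\theta^{1/2}$, as required.

The control $u-u^\circ$ differs from $(\sum_k\alpha_k\chi_k,0)$ by at most $6\theta\ell^2$ in $L^1$. For $w=y-y^\circ$, the relations (2.3), (5.2), (5.7) and (5.11) therefore imply

$$\|w-h^\alpha\|_{1,\infty}\le C\theta\ell^2+C\ell^{1/2}\theta\ell\le C\theta\beta.\tag{5.12}$$

*Step 3: the gradient.* Let $\lambda$ be the adjoint state of $u$, and put $q=\lambda-\lambda^\circ$. By the choice of $z$,

$$-q_t-\nu q_{xx}=(\lambda_x^a-1)w+y(q+\lambda^b)_x,\qquad\nu q_x=-y(q+\lambda^b)\text{ at }x=0,1,\qquad q(T)=0.$$

Apply (5.4) to $q-q^\alpha$ and use (5.11) and (5.12):

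$$[q-q^\alpha]\le C\theta\beta+C\ell^{1/2}\big([q-q^\alpha]+[q^\alpha]+[\lambda^b]\big).$$

Here $[q^\alpha]\le C\theta\ell$ by (5.4) and (5.7), and $[\lambda^b]\le C\beta$. For small $\theta_0$ it follows that $[q-q^\alpha]\le C\theta\beta\le\beta$. Hence the gradient $p$ at $u$ satisfies

$$|p-\beta u-\xi-\Gamma q^\alpha|\le\beta.$$

On $\Sigma\cap I_k$ we have $\xi_0=0$. There $\alpha_k\Pi((t-t_k)/\ell)$ is at most $-1$ where $u_0=1$, and at least $1$ where $u_0=0$. By (5.8), $p_0\le(2+2C_1-K)\beta$ in the first case and $p_0\ge(K-2C_1-1)\beta$ in the second. Where $\xi_i=L\beta$, we have $u_i=0$ and $p_i\ge(L-C_1K-1)\beta$. By the choice of $K$ and $L$, every $u\in U_\alpha$ thus satisfies, outside $Z_i$,

$$p_i\le-\beta\ \text{ where }u_i=1,\qquad p_i\ge\beta\ \text{ where }u_i=0.\tag{5.13}$$

*Step 4: local minimality.* By Lemma 2.1, $J$ has a minimizer $u^\alpha$ on the weakly compact set $U_\alpha$. Its first-order condition on the sets $Z_i$, together with (5.13), shows that $u^\alpha$ is stationary for (1.1).

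Write $g\in U$ as $g'+g''$ with $g_i'=1_{Z_i}g_i$. For the form $B$ at $u^\alpha$, (3.2), Lemma 3.1, (5.3) and Hölder's inequality give

$$|B(S_bg)|\le C\|S_bg\|_{2,\infty}^2\le C(|Z_0|+|Z_1|)^{4/5}\|g'\|^2+C\|g''\|_{L^{10/9}}^2.$$

The coefficient of $\|g'\|^2$ is at most $C\ell^{8/5}=C\ell^{1/10}\beta$, which is at most $\beta/2$ for small $\theta_0$.

If $g\in D(u^\alpha)$, then $g''=0$ by (5.13), and so $\mathcal H(g)\ge\frac\beta2\|g\|^2$. If $g=u-u^\alpha$ with $u\in U_{\mathsf{ad}}$, then $|g''|\le1$ and $(p,g)\ge\beta\|g''\|_{L^1}$. Now (3.3) gives

$$J(u)-J(u^\alpha)\ge\tfrac\beta4\|g\|^2+\beta\|g''\|_{L^1}-C\|g''\|_{L^1}^{9/5}.$$

For small $\|g\|$ the right-hand side is at least $\frac\beta4\|g\|^2$. Thus each $u^\alpha$ is a strict local minimizer. ■

**COROLLARY 5.4** *In the setting of Theorem 5.3, let $\mathcal M(R,\beta)$ be the largest size, over all $z\in L^2(Q)$, of a set of local minimizers with residuals at most $R$ and mutual distances at least $\beta^{1/3}$. Then $\mathcal M=1$ for $R\le c_0\beta^{1/6}$, and (1.2) holds for $C_*\beta^{1/6}\le R\le R_*:=C_*\theta_0^{1/2}$.*

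*Proof.* The first claim follows from Theorem 4.3a and the example $z=0$. For (1.2), use Theorem 5.3 with $N=\lfloor C_*^{-2}R^2\beta^{-1/3}\rfloor$ and Theorem 4.3c with $\delta=\beta^{1/3}$. ■

### 5.4. Sharpness of the second-order conditions

**THEOREM 5.5** *Assume (5.1). After enlarging $C_*=C_*(\nu,T)$, the following holds whenever $N\ge1$ and $N\beta^{1/3}\le\theta_0$.*

a) *For the constraints $-1\le u_i\le1$ there is a target for which $\bar u=0$ is stationary, $C(0)=U$, $r(0)\le C_*N^{1/2}\beta^{1/6}$, and $\mathcal H$ is negative definite on an $N$-dimensional subspace.*

b) *There are Lipschitz control bounds with values in $[-1,1]$ and a target for which $\bar u=0$ is a strict local minimizer, $r(0)\le C_*\beta^{1/6}$, and (SSC) fails.*

c) *Let $C_*\beta^{1/3}\le R\le c_0\beta^{1/6}$. For the constraints $0\le u_i\le1$ there is a target for which $\bar u=0$ is the unique global minimizer, $r(0)=R$, and (SSC) holds, but $\mathcal H$ takes negative values on $U$.*

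*Proof.* a) Take $z^a=-\lambda_t^a-\nu\lambda_{xx}^a$. The control $0$ has state $0$, adjoint state $\lambda^a$ and gradient $p=0$. Its residual is bounded by (5.6). Moreover,

$$\mathcal H(g)=\beta\|g\|^2+\int_Q(1-\lambda_x^a)(S_0g)^2\,dx\,dt.$$

Consider the symmetric matrix of $\mathcal H$ with respect to the controls $(\chi_k,0)$. Normalize an eigenvector $\alpha$ so that $\alpha_k=1=\max_j|\alpha_j|$ for some $k$. Test the equation of $q^\alpha$ with $h_k$. By (5.8), the corresponding eigenvalue is

$$\int_0^T\big(\beta\chi_k+q^\alpha(\cdot,0)\big)\chi_k\,dt\le\beta\ell\big(\tfrac12-K+2C_1\big)<0.$$

So the matrix is negative definite.

b) Let $N=1$, and let $\mathcal H_\vartheta$ be the Hessian at $0$ for the target $\vartheta z^a$, $0\le\vartheta\le1$. It is a compact perturbation of $\beta\|\cdot\|^2$ and depends continuously on $\vartheta$. It is coercive for $\vartheta=0$ and takes negative values for $\vartheta=1$. Fix $\vartheta$ such that its infimum on the unit sphere is zero. Then its kernel $\mathcal K$ is non-trivial and finite-dimensional, and

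$$\mathcal H_\vartheta(g)\ge c\operatorname{dist}(g,\mathcal K)^2.$$

Here and in the rest of b), the constants $c,C$ may depend on $\beta$.

Each $g\in\mathcal K$ satisfies $\beta g=-\Gamma q$, where $q\in H^{2,1}(Q)$ solves the backward Neumann problem with source $(\vartheta\lambda^a_x-1)S_0g$. Hence $g$ is continuous. Choose $s_1,\dots,s_n\in(0,T)$ such that $\max_j|g(s_j)|$ is a norm on $\mathcal K$. We impose the constraints

$$|u_i(t)|\le\min\{1,|t-s_1|^2,\dots,|t-s_n|^2\},\qquad i=0,1.$$

At $\bar u=0$ they are inactive almost everywhere. Thus $C(0)=U\supset\mathcal K$, and (SSC) fails.

Let $u$ be admissible with small $\varepsilon=\|u\|>0$, and let $g$ be its orthogonal projection onto $\mathcal K$. We claim that $\|u-g\|^2\ge c\varepsilon^{5/2}$. This is clear if $\|g\|\le\varepsilon/2$. Otherwise, the equicontinuity of the unit sphere of $\mathcal K$ gives $|g|\ge2c\varepsilon$ on a neighbourhood of fixed size of some $s_j$. On the other hand, $|u(t)|\le c\varepsilon$ for $|t-s_j|\le(c\varepsilon)^{1/2}$. This proves the claim.

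The state of $u$ satisfies $\|y\|_{W(0,T)}\le C\varepsilon$. Hence $\|yy_x\|_{L^1(0,T;L^2(\Omega))}\le C\varepsilon^2$, and so $\|y-S_0u\|\le C\varepsilon^2$. By (3.3),

$$2(J(u)-J(0))=\beta\|u\|^2+\int_Q(1-\vartheta\lambda_x^a)y^2\,dx\,dt\ge\mathcal H_\vartheta(u)-C\varepsilon^3\ge c\varepsilon^{5/2}-C\varepsilon^3.$$

This is positive for small $\varepsilon$, so $0$ is a strict local minimizer.

c) Let $\lambda=\varrho(T-t)\cos^2(\pi x/2)$ and $z=-\lambda_t-\nu\lambda_{xx}$. Choose $\varrho>0$ so that $\|z\|=R$. Then $\varrho$ is a fixed multiple of $R$. The control $0$ has adjoint state $\lambda$ and gradient $p=(\varrho(T-t),0)$. It is stationary, and Theorem 4.3a applies.

Take $N=1$, so that $t_1=T/2$, and let $g=(\chi_1,0)$. For $t_1\le t\le t_1+\ell$ we have $|h_1(t,0)|\ge c(t-t_1)^{1/2}$. By (3.2) and (5.7),

$$\mathcal H(g)\le C\beta\ell-c\varrho\ell^2=\ell^2\big(C\beta^{1/3}-c\varrho\big).$$

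This is negative if $C_*$ is large. ■

## Appendix A. Proof of Proposition 4.2

By (3.2) it suffices to estimate

$$B_0(w)=\int_0^T|\lambda(t,0)|\,w(t,0)^2\,dt+\int_0^T\!\!\int_0^{1/2}|\lambda_x|\,w^2\,dx\,dt,$$

with $\varepsilon/2$ in place of $\varepsilon$. The half $x>1/2$ is treated in the same way, and we take the union of the two families of cells.

### A.1. A partition adapted to the adjoint state

For $j\ge1$, divide $(0,T)$ into $4^j$ equal intervals, said to be of generation $j$. For such an interval $I$ put $d=2^{-j}$. Let $I^*$ be the union of $I$ and the preceding interval of its generation, if there is one. Define

$$Q_I=I\times(0,d),\qquad Q_I^+=I\times(d/2,d),\qquad Q_I^*=I^*\times(0,2d).$$

Within one generation, the sets $Q_I^*$ cover almost every point at most twice.

We build a family $\mathcal T$ of intervals, starting with the four of generation one. An interval $I\in\mathcal T$ is a *leaf* if $\rho_0\ge d^3$ on $I^*$. Otherwise its four subintervals of the next generation are added to $\mathcal T$. Let $j^*$ be the least $j\ge1$ with $8^{-j}\le\beta$. Since $\rho_0\ge\beta$, no generation beyond $j^*$ occurs. Note that $2^{j^*}\le2\beta^{-1/3}$.

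For a leaf put $D_I=Q_I$ and $\iota_I=1$. For the other $I\in\mathcal T$ put $D_I=Q_I^+$ and $\iota_I=0$. Up to null sets, the $D_I$ partition $(0,T)\times(0,1/2)$ and the leaves partition $(0,T)$. Hölder's inequality gives

$$B_0(w)\le\sum_{I\in\mathcal T}a_I\Phi_I,\tag{A.1}$$

where

$$a_I=d^{-1/2}\|\lambda_x\|_{L^6(Q_I)}+d^{-1}\|\lambda\|_{L^\infty(Q_I)},\qquad\Phi_I=d^{1/2}\|w\|_{L^{12/5}(D_I)}^2+\iota_I\,d\,\|w(\cdot,0)\|_{L^2(I)}^2.$$

With $\mu$ from Lemma 3.1, let $e_I^2=\int_{Q_I^*}(\mu_t^2+\mu_{xx}^2)\,dx\,dt$. In each generation $\sum_Ie_I^2\le CR^2$.

**LEMMA A.1** *Every $I\in\mathcal T$ satisfies $a_I\le CR/d$. If $I\in\mathcal T$ has generation $j\ge2$ and parent $\tilde I$, then*

$$a_I\le C_2\big(d^{-1/2}e_{\tilde I}+d^2\big).\tag{A.2}$$

*Proof.* The first bound follows from Lemma 3.1 and (2.1).

For the second, rescale $Q_{\tilde I}^*$ parabolically to unit width. Only two shapes occur. Since $\mu_x(\cdot,0)=0$, the $L^2$ norm of $\mu_x$ is controlled by that of $\mu_{xx}$. By Poincaré's inequality, the $H^{2,1}$ norm of $\mu$ minus its mean is then controlled by the $L^2$ norms of $\mu_t$ and $\mu_{xx}$. Applying (2.1) and scaling back, we find

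$$\|\mu_x\|_{L^6(Q_{\tilde I}^*)}\le Ce_{\tilde I},\qquad\operatorname*{osc}_{Q_{\tilde I}^*}\mu\le Cd^{1/2}e_{\tilde I}.$$

The parent is not a leaf, so $|\lambda(t,0)|<8d^3$ for some $t\in\tilde I^*$. Hence $|\mu|\le C(d^3+d^{1/2}e_{\tilde I})$ on $Q_I$. Finally, $|\lambda|\le C|\mu|$ and $|\lambda_x|\le C(|\mu_x|+|\mu|)$, which gives (A.2). ■

### A.2. A local estimate for the state

Put $E_I=\|w\|_{L^2(Q_I^*)}^2+\iota_Id^3\|g_0\|_{L^2(I^*)}^2$. By the definition of a leaf, the intervals of $\mathcal T$ in any one generation satisfy

$$\sum_IE_I\le2E(w,g).\tag{A.3}$$

**LEMMA A.2** *We have $\Phi_I\le CE_I$. For every real $n\ge1$ there is a family $\mathcal P_I$ of at most $Cn$ cells of width at least $dn^{-1/2}/4$, independent of $b$ and $g$, such that*

$$\Phi_I\le Cn^{-1/2}E_I+Cn^{1/6}\max_{P\in\mathcal P_I}\langle w\rangle_P^2.$$

*Proof.* Extend $w$ and $g$ by zero to negative times. Let $t_I$ be the left endpoint of $I$, and put $\hat w(t,x)=w(t_I+d^2t,dx)$ on $(-T,T)\times(0,2)$. Then

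$$\hat w_t=(\nu\hat w_x-\hat b\hat w)_x,\qquad|\hat b|\le M,\qquad\nu\hat w_x(t,0)+d\sigma_0\hat w(t,0)=d\,g_0(t_I+d^2t).$$

Let $\hat D$ be the image of $D_I$, and let $\hat E=d^{-3}E_I$. By scaling,

$$d^{-3}\Phi_I=\|\hat w\|_{L^{12/5}(\hat D)}^2+\iota_I\|\hat w(\cdot,0)\|_{L^2(0,T)}^2.$$

Choose a smooth cut-off $\phi$ that equals one on $\hat D$ and vanishes near $t=-T$ and near $x=2$. If $\iota_I=0$, let it also vanish near $x=0$. Test the equation with $\phi^2\hat w$, and absorb the boundary terms by the trace inequality. This bounds the squared norm of $\phi\hat w$ in $L^\infty_tL^2_x\cap L^2_tH^1_x$ by $C\hat E$. Agmon's inequality then gives

$$\|\hat w\|_{L^6(\hat D)}^2+\|\hat w_x\|_{L^2(\hat D)}^2+\iota_I\|\hat w(\cdot,0)\|_{L^2(0,T)}^2\le C\hat E.\tag{A.4}$$

This proves $\Phi_I\le CE_I$.

On a rescaled cell $P\subset\hat D$ of width $s$ we have

$$\|\hat w-\langle\hat w\rangle_P\|_{L^2(P)}^2\le Cs^2\big(\|\hat w_x\|_{L^2(P)}^2+\|\hat w\|_{L^2(P)}^2\big).\tag{A.5}$$

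To see this, average $\hat w(t,\cdot)$ against a smooth bump of unit mass and width $s$ supported in the cell. The spatial Poincaré inequality controls the deviation from this average. By the equation, the oscillation of the average in time is at most $Cs^{-1/2}(\|\hat w_x\|_{L^2(P)}+\|\hat w\|_{L^2(P)})$. Since $|P|=Ts^3$, (A.5) follows.

Choose powers of two $s\in(n^{-1/3}/4,\,n^{-1/3}/2]$ and $s'\in(n^{-1/2}/4,\,n^{-1/2}/2]$. Let $\mathcal P_I$ contain all cells of width $sd$ in $D_I$. If $\iota_I=1$, add the cells of width $s'd$ in $D_I$ that touch $x=0$. There are at most $s^{-3}+(s')^{-2}\le Cn$ cells. Put $\omega=\max_{P\in\mathcal P_I}|\langle w\rangle_P|$.

Summing (A.5) over the first group gives $\|\hat w\|_{L^2(\hat D)}^2\le Cs^2\hat E+C\omega^2$. By interpolation, Young's inequality and (A.4),

$$\|\hat w\|_{L^{12/5}(\hat D)}^2\le s^{-1/2}\|\hat w\|_{L^2(\hat D)}^2+s^{3/2}\|\hat w\|_{L^6(\hat D)}^2\le Cs^{3/2}\hat E+Cs^{-1/2}\omega^2.$$

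If $\iota_I=1$, the second group fills the strip $X=(0,T)\times(0,s')$. The trace inequality and (A.5) give

$$\|\hat w(\cdot,0)\|_{L^2(0,T)}^2\le\frac2{s'}\|\hat w\|_{L^2(X)}^2+2s'\|\hat w_x\|_{L^2(X)}^2\le Cs'\hat E+C\omega^2.$$

Adding these estimates and multiplying by $d^3\le1$ proves the lemma. ■

### A.3. Counting the cells

Let $0<\eta\le1/2$, and put

$$\varepsilon_j=\eta\big(2^{-j}+2^{-(j^*-j)/4}\big),\qquad1\le j\le j^*.$$

Then $\varepsilon_j\le1$ and $\sum_j\varepsilon_j\le8\eta$. Call an interval $I\in\mathcal T$ of generation $j$ *bad* if $a_I>\varepsilon_j$. For each bad $I$ apply Lemma A.2 with $n=n_I=(a_I/\varepsilon_j)^2$, and let $\mathcal P$ be the union of the resulting families. For the other intervals use $\Phi_I\le CE_I$.

For bad $I$ we have $a_In_I^{-1/2}=\varepsilon_j$ and $a_In_I^{1/6}\le n_I$. Hence (A.1) and (A.3) give

$$B_0(w)\le C\eta\,E(w,g)+C\Big(\sum_{I\text{ bad}}n_I\Big)\max_{P\in\mathcal P}\langle w\rangle_P^2.\tag{A.6}$$

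Fix $\eta$ so that $C\eta\le\varepsilon/2$. It remains to bound $\sum n_I$.

Choose $j_1=j_1(\varepsilon)\ge1$ with $2C_22^{-j_1}\le\eta$. By the first bound of Lemma A.1, the generations $j\le j_1$ contribute at most $C_\varepsilon R^2$.

If $I$ is bad and $j>j_1$, then $C_2d^2\le\varepsilon_j/2<a_I/2$. So (A.2) gives $a_I^2\le4C_2^2\,2^je_{\tilde I}^2$. The contribution of generation $j$ is therefore at most

$$C\varepsilon_j^{-2}2^jR^2\le C_\varepsilon2^{(j^*+j)/2}R^2.$$

Summing over $j\le j^*$, we obtain

$$\sum_{I\text{ bad}}n_I\le C_\varepsilon2^{j^*}R^2\le C_\varepsilon\mathcal N.$$

This bounds both the number of cells and the last coefficient in (A.6). It also shows that every cell of $\mathcal P$ has width at least $2^{-j^*}(C_\varepsilon\mathcal N)^{-1/2}/4$. After enlarging $C_\varepsilon$, this is at least $\beta^{1/2}/(C_\varepsilon R)$. ■
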